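\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1: #2.}\quad}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hg}{\widehat g}

\title{Random-Bit Complexity of Quasar-Convex Acceleration\\ with an Inexact Gradient Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuized acceleration minimizes an $L$-smooth $\gamma$-quasar-convex function from gradients alone, but it draws fresh randomness at every iteration. We determine how much randomness is needed. We consider methods that read $B$ random bits, make $T\geq1/\gamma$ gradient queries, see no function values, and start within distance $R$ of the minimizer. Each gradient may carry an error of norm at most $\eta$, which may depend on the queries made so far. Let $\eta=LR(4T)^{-a}$ for a fixed $a\geq6$, and let the dimension exceed a suitable polynomial in $T$ and $B$. Up to factors polylogarithmic in $T$, the minimax expected objective gap is then
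\[
\frac{LR^2}{\gamma T\,(1+\gamma\min\{B,T\})}.
\]
The lower bound covers every method in this model and every $\eta\in(0,LR]$, with a loss polylogarithmic in $LR/\eta$; one objective defeats all seeds at once. Thus the inverse-quadratic rate consumes nearly one fresh bit per iteration, even for star-convex functions, and a seed of polylogarithmic length gives no polynomial gain over gradient descent. The upper bound is attained by a new method that follows a deterministic clock and checks one random step per epoch.
\end{abstract}

\section{Introduction}

We consider the problem $\min_{x\in\R^d}F(x)$ for an $L$-smooth objective satisfying
\[
\gamma[F(x)-F(x^\star)]\leq\ip{\nabla F(x)}{x-x^\star}\qquad\text{for all }x.
\]
This condition, quasar-convexity, arises in generalized linear models and, on restricted domains, in learning linear dynamical systems \citep{wang2023,hardt2018}. Gradient descent reaches a gap of order $1/T$. The rate $1/T^2$ can be obtained with a line search \citep{hinder2020} or with momentum driven by a Poisson clock \citep{even2021,wang2023}.

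The clock is attractive in networks because it needs no comparisons of function values. \citet{kuruzov2026} build three decentralized methods on it and prove that it tolerates a small predictable bias in the gradient, such as the bias left by finitely many gossip rounds. Their most decentralized method retains a shared seed from which all nodes compute the event times. They leave open whether the random clock is necessary, and in their experiment a unit clock works as well.

We ask a quantitative form of this question: how long must the seed be? One might expect a short seed to suffice, since the objective is fixed before the seed is drawn. We show that, with inexact gradients, it does not. A fixed objective can amplify a tiny gradient error into a record of the past queries, and store that record in the iterate. The record selects a part of the objective prepared for the seeds that are still possible. Bits that have already influenced the queries are then of no further use. Table~\ref{tab} summarizes the resulting bounds.

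\begin{table}[ht]
\caption{Objective gap after $T$ queries. The last two rows use the inexact oracle of Definition~\ref{def:oracle} with $B\leq T$ and a sufficiently small, inverse-polynomial error. The lower bound requires polynomially large dimension.}
\label{tab}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Method & Oracle & Randomness & Gap divided by $LR^2$\\
\midrule
Gradient descent & Gradients & None & $\mathcal O(1/(\gamma T))$\\
\citet{hinder2020} & Values, gradients & None & $\widetilde{\mathcal O}(1/(\gamma T)^2)$\\
\citet{wang2023} & Gradients & One real per query & $\mathcal O(1/(\gamma T)^2)$\\
\textbf{Theorem~\ref{thm:upper}} & Inexact gradients & $B$ bits & $\widetilde{\mathcal O}(1/(\gamma T(1+\gamma B)))$\\
\textbf{Any method}, Theorem~\ref{thm:lower} & Inexact gradients & $B$ bits & $\widetilde\Omega(1/(\gamma T(1+\gamma B)))$\\
\bottomrule
\end{tabular}
\end{table}

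\paragraph{Main contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:lower} bounds from below the gap of every $B$-bit method that uses only inexact gradients, in polynomially large dimension. The method may be adaptive and discontinuous, and its queries need not lie in the span of earlier gradients.
\item Theorem~\ref{thm:upper} matches this bound up to logarithms for all $B$, $\gamma$ and $T\geq1/\gamma$, in every dimension, when $\eta\leq LR(4T)^{-6}$.
\item Corollary~\ref{cor:seed} shows that, in the setting of the lower bound, the accelerated rate needs $\widetilde\Omega(T)-1/\gamma$ random bits. In particular, no generator with a short seed can replace the Poisson clock in the worst-case guarantee.
\end{enumerate}
The lower bound needs a positive error that may depend on earlier queries. We do not prove it for exact gradients.

\subsection{Related work}

\paragraph{Acceleration beyond convexity.}
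Accelerated methods with auxiliary searches are due to \citet{guminov2023} and \citet{hinder2020}. The latter also prove an $\Omega(LR^2/(\gamma T)^2)$ lower bound for deterministic first-order methods. \citet{hermant2024} accelerate without a search under an additional curvature condition, and \citet{gbaguidi2026} extend the continuized method to zeroth-order oracles. For convex objectives, Nesterov's method tolerates errors of the size considered here \citep{schmidt2011}, so no random bits are needed.

\paragraph{Lower-bound constructions.}
\citet{chewi2023} separate deterministic from randomized gradient-only methods for finding stationary points in one dimension. They hide increases of the function between query points, and our staircases use that idea. The chain structure, the random rotation and the bounded-query reduction follow \citet{carmon2020}. \citet{ahn2022} study how gradient errors make iterates irreproducible. The decomposition into heavy paths comes from \citet{sleator1983}.

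\paragraph{Randomness as a resource.}
Few random bits suffice for optimal Monte Carlo integration \citep{heinrich2004}, and much of the randomness can be reused across adaptive estimation calls \citep{hoza2018}. We know of no earlier tradeoff between random bits and queries for smooth optimization. Estimating a difference of values by the gradient at a random point of a segment goes back at least to \citet{zhang2020}. Our method refines this device by moving the segment while bisecting it.

\paragraph{Organization.}
Section~\ref{sec:problem} fixes the model, Section~\ref{sec:design} describes the method, and Section~\ref{sec:results} proves both bounds. Two technical estimates are in the appendix.

\section{Problem statement and notation}\label{sec:problem}

The letters $c,C$ denote positive absolute constants that may change between lines. Norms are Euclidean, or Frobenius for matrix-valued variables. A function is $L$-smooth if its gradient is $L$-Lipschitz.

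\begin{definition}[Function class]
For $L,R>0$ and $\gamma\in(0,1]$, the class $\mathscr F_d(L,R,\gamma)$ consists of the $L$-smooth functions $F:\R^d\to\R$ having a minimizer $x^\star$ with $\|x^\star\|\leq R$ and
\begin{equation}\label{eq:quasar}
\gamma[F(x)-F(x^\star)]\leq\ip{\nabla F(x)}{x-x^\star}\qquad\text{for all }x\in\R^d.
\end{equation}
The case $\gamma=1$ is star-convexity.
\end{definition}

\begin{definition}[Inexact oracle]\label{def:oracle}
An $\eta$-oracle for $F$ is a deterministic rule that maps each query sequence $(y_1,\dots,y_t)$ to a vector $\hg(y_t)$ with $\|\hg(y_t)-\nabla F(y_t)\|\leq\eta$.
\end{definition}

The notation $\hg(y_t)$ suppresses the earlier queries. The oracle does not see the seed, so its error is a predictable bias in the sense of \citet{kuruzov2026}.

\begin{definition}[Method]
A $(T,B)$-method draws a uniform seed $\omega\in\{0,1\}^B$, makes queries $y_1,\dots,y_T$, and outputs $y_{T+1}$. Each $y_t$ is a Borel function of $\omega$ and the earlier answers. The method may depend on $d,L,R,\gamma,\eta$.
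\end{definition}

The rate to be established is
\[
\varepsilon_\star(T,B):=\frac{LR^2}{\gamma T\,(1+\gamma\min\{B,T\})}.
\]

\section{Algorithm design}\label{sec:design}

The method has two layers. The outer layer makes $k$ deterministic momentum steps with the auxiliary point $z$ frozen. It then chooses one of these steps at random and updates $z$ on behalf of all $k$. The inner layer chooses the gradient used in that update.

\subsection{Sliding bisection}

The gradient at a uniform point of a segment estimates the change of $F$ along it. However, this gradient can be much larger than the one used for descent at the end of the segment, and the analysis must pay for its norm. Algorithm~\ref{alg:bisect} therefore slides the segment before each bisection. The slide increases the difference of the endpoint values by enough to pay for the discrepancy.

\begin{algorithm}[ht]
\caption{Sliding bisection}\label{alg:bisect}
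\begin{algorithmic}[1]
\Require point $y$, displacement $v$, depth $m$
\State $a\gets y$, $b\gets y+v$, $s\gets1$
\For{$j=0,\dots,m-1$}
\State $w_j\gets(\hg(b)-\hg(a))/(2L)$; \ $a\gets a+w_j$; \ $b\gets b+w_j$
\State flip a coin; on heads set $a\gets(a+b)/2$; on tails set $b\gets(a+b)/2$ and $s\gets s-2^{-j-1}$
\EndFor
\State \Return $p=b$ and $s$ \Comment{$p=y+sv+\sum_jw_j$}
\end{algorithmic}
\end{algorithm}

\subsection{Acceleration with a deterministic clock}

In Algorithm~\ref{alg:main}, $k$ and $N$ are powers of two, $K=kN$, and $\tau=2/(\gamma K)$. We write $\operatorname{proj}_R$ for the projection onto the ball of radius $R$ about the origin.

\begin{algorithm}[ht]
\caption{Acceleration with one random check per epoch}\label{alg:main}
\begin{algorithmic}[1]
\Require stages $S$, epochs per stage $N$, steps per epoch $k$, depth $m$
\State $x\gets0$
\For{each of $S$ stages}
\State $z\gets0$
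\For{$e=1,\dots,N$}
\For{$i=1,\dots,k$}
\State $y_i\gets x$; \ $v_i\gets\tau(z-y_i)$; \ $x\gets y_i+v_i-\hg(y_i+v_i)/L$
\EndFor
\State draw $i$ uniformly; run Algorithm~\ref{alg:bisect} on $(y_i,v_i,m)$ to get $(p_e,s)$
\State $z\gets\operatorname{proj}_R\bigl(z-\hg(p_e)/[1280L\tau(1-s\tau)]\bigr)$
\EndFor
\State $x\gets p_e$ for a uniform $e\in\{1,\dots,N\}$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:results}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $T\geq1/\gamma$ and $B\geq0$ be integers, let $0<\eta\leq LR$, and put $\Lambda=\lceil\log_2(4TLR/\eta)\rceil$. Suppose $d\geq((B+2)TLR/\eta)^C$. For every $(T,B)$-method there are $F\in\mathscr F_d(L,R,\gamma)$ and an $\eta$-oracle for $F$ such that, for every seed,
\[
F(y_{T+1})-F(x^\star)\geq c\,\Lambda^{-3}\,\varepsilon_\star(T,B).
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
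Let $T\geq1/\gamma$ and $B\geq0$ be integers, let $\eta\leq LR(4T)^{-6}$, and put $\ell=\lceil\log_2(2T)\rceil$. In every dimension there is a $(T,B)$-method such that, for every $F\in\mathscr F_d(L,R,\gamma)$ and every $\eta$-oracle,
\[
\E[F(y_{T+1})-F(x^\star)]\leq C\ell^3\,\varepsilon_\star(T,B).
\]
\end{theorem}

Rearranging the lower bound gives the seed length.

\begin{corollary}[Seed length of acceleration]\label{cor:seed}
In the setting of Theorem~\ref{thm:lower}, suppose that for every objective and every $\eta$-oracle at least one seed gives a gap at most $C_0LR^2/(\gamma T)^2$. Then $B\geq cT/(C_0\Lambda^3)-1/\gamma$.
\end{corollary}

\begin{remark}[Scope]
The continuized method, stopped after $T$ events and with event times computed from a $B$-bit seed, is a $(T,B)$-method for any generator. So is a decentralized method whose nodes all hold $F$ and use $T$ gradients and $B$ bits in total. The hard objective depends on the method, and we do not claim that it can be constructed efficiently.
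\end{remark}

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. For Theorem~\ref{thm:lower}, Lemma~\ref{lem:block} builds a block that delays one deterministic query sequence, and Lemma~\ref{lem:tag} places $2^B$ versions of it in one function. Section~\ref{sec:oracle} chains these functions so that passing a block costs either many queries or one bit.

\subsection{Analysis of the method}\label{sec:upper}

In this subsection we rescale so that $L=R=1$ and $F(x^\star)=0$.

\begin{lemma}[Sliding bisection]\label{lem:bisect}
Let $F$ be $1$-smooth and $x^+=y+v-\hg(y+v)$. Then run Algorithm~\ref{alg:bisect}, and put $g=\nabla F(p)$ and $w=\sum_jw_j$. With the expectation over its coins,
\[
F(x^+)-F(y)\leq\E\Bigl[\ip gv-\frac{\|g\|^2+\|w\|^2}{160}\Bigr]+2^{-m}\|v\|^2+2^{m+1}\eta^2.
\]
Moreover $\|w\|\leq\|v\|+m\eta$.
\end{lemma}

\begin{proof}
Let $a_j,b_j$ be the endpoints after $j$ iterations, so $b_j-a_j=2^{-j}v$. Put $\xi_j=\nabla F(b_j)-\nabla F(a_j)$, $D_j=F(b_j)-F(a_j)$, and $Z=\sum_{j=0}^m2^j\|\xi_j\|^2$. Note that $\|\xi_j\|\leq2^{-j}\|v\|$ and $\|w_j-\xi_j/2\|\leq\eta$. This gives the last claim.

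\step1{gain from sliding}
By smoothness at both endpoints, the slide increases $D_j$ by at least
\[
\ip{\xi_j}{w_j}-\|w_j\|^2=\tfrac14\|\xi_j\|^2-\|w_j-\xi_j/2\|^2\geq\tfrac14\|\xi_j\|^2-\eta^2.
\]
The coin then halves this difference in conditional expectation. Also $2^mD_m\leq\ip gv+2^{-m-1}\|v\|^2$, and the last term of $Z$ is at most $2^{-m}\|v\|^2$. Summing with weights $2^j$ gives
\begin{equation}\label{eq:slide}
F(y+v)-F(y)\leq\E[\ip gv-Z/4]+2^{-m}\|v\|^2+2^m\eta^2.
\end{equation}

\step2{size of the sampled gradient}
Put $g_0=\nabla F(b_0)$ and $\Sigma=\sum_{j=0}^m\|\xi_j\|$, so $\Sigma^2\leq2Z$. Either $b_{j+1}=b_j+w_j$ or $a_{j+1}=a_j+w_j$. In both cases
\[
\|\nabla F(b_{j+1})-\nabla F(b_j)\|\leq\|\xi_{j+1}\|+\|w_j\|+\|\xi_j\|.
\]
Hence $\|g-g_0\|\leq5\Sigma/2+m\eta$ and $\|w\|\leq\Sigma/2+m\eta$, which imply
\[
\|g\|^2+\|w\|^2\leq3\|g_0\|^2+40Z+5m^2\eta^2.
\]
Finally $F(x^+)\leq F(y+v)-\|g_0\|^2/2+\eta^2/2$. Add this to~\eqref{eq:slide} and use $m^2/32+1/2\leq2^m$.
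\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $B'=\min\{B,T\}$ and $\Phi(x)=F(x)+\frac12\|x-x^\star\|^2$. Then $\Phi(0)\leq1$. The function $\sqrt\Phi$ is $1$-Lipschitz because $\Phi$ is nonnegative and $2$-smooth. Smoothness and~\eqref{eq:quasar} give
\begin{equation}\label{eq:gd}
\Phi(x-\nabla F(x))\leq\Phi(x)-\gamma F(x).
\end{equation}

\step1{short seeds}
If $\gamma B'<5120\ell^2$, run $x^+=x-\hg(x)$ for $T$ steps. By~\eqref{eq:gd}, $\sqrt\Phi\leq1+T\eta\leq2$ throughout, and so $\Phi(x^+)\leq\Phi(x)-\gamma F(x)+5\eta$. Also $F(x^+)\leq F(x)+\eta^2/2$. The final gap is at most $(1+5T\eta)/(\gamma T)+T\eta^2/2\leq3/(\gamma T)$, which suffices.

\step2{parameters}
Otherwise run Algorithm~\ref{alg:main} with $S=2\ell$ and $m=9\ell$. Let $N$ and $K$ be the largest powers of two not exceeding $B'/(76\ell^2)$ and $T/(4\ell)$. Then $N\leq K$ and $K\geq640/\gamma$, so $\tau\leq1/320$. The method uses at most $2\ell K+38\ell^2N\leq T$ queries and $22\ell^2N\leq B$ bits.

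\step3{bounded displacements}
Let $v=\tau(z-y)$ and $r=\|y-x^\star\|$. Since $\|z-x^\star\|\leq2$ and $\ip{\nabla F(y)}{x^\star-y}\leq0$,
\begin{align*}
F(y+v)&\leq F(y)+2\tau r+\tfrac12\tau^2\|z-y\|^2,\\
\tfrac12\|y+v-x^\star\|^2&\leq\tfrac12(1-\tau)r^2+2\tau-\tfrac12\tau(1-\tau)\|z-y\|^2.
\end{align*}
Thus $\Phi(y+v)\leq\Phi(y)+4\tau$, and by~\eqref{eq:gd} each step increases $\sqrt\Phi$ by at most $1$. Further, $\|v\|\leq\tau(\sqrt{2\Phi(y)}+2)$ and $\|p-y\|\leq2\|v\|+m\eta$, so $\sqrt{\Phi(p)}\leq2\sqrt{\Phi(y)}+1$. Induction over the stages gives $\sqrt{\Phi(y_i)}\leq2^S(K+1)$ and $\|v_i\|\leq2^SK\leq2^{3\ell}$ for all steps. As $\eta\leq2^{-6\ell}$, the error term in Lemma~\ref{lem:bisect} is at most a number $\delta$ with $K(\delta+\eta)\leq CT^{-2}$.

\step4{one epoch}
Put $\lambda=\tau/(1-s\tau)\in[\tau,2\tau]$. From $p=y+sv+w$ we get $v=\lambda(z-p+w)$. By~\eqref{eq:quasar},
\[
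\ip gv\leq\lambda\ip g{z-x^\star}-\gamma\tau F(p)+\tau(\|g\|^2+\|w\|^2).
\]
Condition on the $k$ deterministic steps, insert this into Lemma~\ref{lem:bisect}, and average over $i$. If $x,x'$ are the first and last points of the epoch, then
\[
\gamma\tau k\,\E F(p)\leq F(x)-F(x')+k\,\E\bigl[\lambda\ip g{z-x^\star}-\|g\|^2/320\bigr]+k\delta.
\]
The update is $z'=\operatorname{proj}_1(z-\alpha\lambda\hg(p))$ with $\alpha=1/(1280\tau^2)$. Nonexpansiveness of the projection gives
\[
\lambda\ip g{z-x^\star}\leq640\tau^2\bigl(\|z-x^\star\|^2-\|z'-x^\star\|^2\bigr)+\|g\|^2/320+\eta.
\]

\step5{summation}
Sum over the $N$ epochs and use $\gamma\tau K=2$. A stage with input $x_{\rm in}$ and output $x_{\rm out}$ satisfies
\[
2\,\E F(x_{\rm out})\leq\E F(x_{\rm in})+\frac{2560}{\gamma^2KN}+CT^{-2}.
\]
After $S$ stages the expected gap is at most $C\ell^3/(\gamma^2TB')+CT^{-2}\leq C\ell^3\varepsilon_\star(T,B)$.
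\end{proof}

\subsection{A block that delays one query sequence}\label{sec:block}

Fix integers $q\geq1$ and $\Lambda\geq2$ with $2q\leq2^\Lambda$, and a number $A\geq11$. Fix a nondecreasing $C^2$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$, and $\phi'\leq2$. Fix a nondecreasing $C$-smooth function $\psi:\R\to[0,1]$ with $1-\psi(t)=(9-t)_+^2/144$ for $t\geq-2$. Then
\begin{equation}\label{eq:psi}
\psi'\geq1/72\ \text{ on }[-2,8],\qquad1-\psi\leq6\psi'\ \text{ on }[-2,\infty).
\end{equation}

\paragraph{Staircases.}
A \emph{$\nu$-staircase} is a nondecreasing $C^2$ function $\sigma$ with $\sigma=0$ on $(-\infty,5]$, $\sigma=1$ on $[6,\infty)$, $\sigma'\leq4$, and $|\sigma''|\leq C\nu$. Given at most $\nu$ points, there is a $\nu$-staircase whose derivative vanishes at all of them. To construct it, divide $[5,6]$ into $2\nu$ equal cells. On each of the first $\nu$ cells with no given point in its interior, rise by $1/\nu$ along a rescaled copy of $\phi$.

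\paragraph{Nested intervals.}
Let $h$ be the least nonnegative integer with $2^{h+2}-2\geq q$. Then $h\leq\Lambda-2$ and $2^{h+2}-2\leq4q$. The block has coordinates $1,\dots,n$, where $n=\Lambda+2^{h+2}-1$.

We form a binary tree of integer intervals with root $[\Lambda+1,n-1]$. If an interval has more than two elements, delete its endpoints and halve the remainder to obtain its children. The tree has $h+1$ levels. An index $i$ is \emph{owned} by the smallest tree interval $[a,b]$ with $a<i\leq b$. Thus an interval owns its right endpoint and the left endpoints of its children. The $\Lambda+1$ indices $2,\dots,\Lambda+1$ and $n$ have no owner and are called \emph{free}.

Give both endpoints of a tree interval $[a,b]$ the weight $\nu_a=\nu_b=b-a$, and all other indices weight $1$. Then $\sum_i\nu_i\leq10\Lambda q$. For $x\in\R^n$ write $\zeta_i=x_i/\sqrt{\nu_i}$, and let $u$ be the point with every $\zeta_i=A$.

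\paragraph{The block function.}
Choose a $\nu_a$-staircase $\sigma_I$ for each tree interval $I=[a,b]$. Put
\begin{align*}
\Gamma_i&=\phi\Bigl(\sum_{l\geq i}(\zeta_l-1)_+^2\Bigr),\\
V_I&=(1-\Gamma_b)\,\phi(\zeta_a-2)\,\sigma_I(\zeta_a-\zeta_b)
\Bigl(3-\phi(\zeta_a-6)\sum_{i\text{ owned by }I}\Gamma_{i-1}\psi(\zeta_i)\Bigr),\\
W&=7\Lambda\,\operatorname{hub}\bigl(\operatorname{dist}(\zeta,[-1,\infty)^n)\bigr),\\
f&=W+\sum_{i\text{ free}}\bigl(1-\Gamma_{i-1}\psi(\zeta_i)\bigr)+\sum_IV_I.
\end{align*}
Here $\operatorname{hub}(r)=r^2/2$ for $r\leq1$ and $r-1/2$ otherwise. The function $W/(7\Lambda)$ is the Moreau envelope of a distance function, so it is convex, $1$-Lipschitz and $1$-smooth. Note that $\Gamma_i=1$ if $\zeta_l\geq2$ for some $l\geq i$.

Raising $\zeta_a$ climbs the staircase of $I$, and the indices owned by $I$ then descend from that height. Raising $\zeta_b$ together with $\zeta_a$ avoids the climb. However, the staircase reveals coordinate $b$ only at points where its derivative is nonzero.

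\begin{lemma}[Block properties]\label{lem:block}
For every choice of staircases the following hold.
\begin{enumerate}[(i)]
\item $f$ is $C\Lambda$-Lipschitz and $C\Lambda$-smooth, $0\leq f-W\leq4\Lambda$, $f(u)=0$, and $f=\Lambda+1$ near the origin.
\item There is a function $s\geq0$ with $\ip{\nabla f(x)}{x-u}\geq W+As/7$. Call $x$ \emph{steep} if $\min_i\zeta_i\leq-2$, or if $\max_i\zeta_i\geq2$ and $\zeta_n\leq8$. At steep points $s\geq1/288$. At other points all $V_I$ vanish nearby and $\|\nabla f\|\leq s$; if in addition $\zeta_n>8$, then $f-W\leq6s$.
\item If $\partial_if(x)\neq0$, then $|\zeta_l|>1$ for some $l\geq\min\{i-1,\Lambda+1\}$.
\item Suppose $x_l=0$ for $l\geq t$, and $\sigma_I'(\zeta_a)=0$ for each $I=[a,b]$ with $a<t<b$. Then $\partial_lf(x)=0$ for $l>t$. Subject to this condition, $\nabla f(x)$ does not depend on the staircases with $b>t$.
\end{enumerate}
\end{lemma}

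\begin{proof}
\step1{bounds}
Every factor in $f-W$ is bounded, with bounded first and second derivatives in $x$. For $\sigma_I$ this uses the weights. The term $V_I$ vanishes near $x$ unless $\zeta_a\geq2$ and $\zeta_l\leq2$ for all $l\geq b$. When no $\zeta_l$ equals $2$, all such intervals contain the last index with $\zeta_l>2$. There are at most $h+1<\Lambda$ of them. This bounds $f-W$, the gradient, and the Hessian almost everywhere, and~(i) follows.

\step2{signs}
The quantity $\ip{\nabla f}{x-u}$ is the same in the coordinates $x$ and $\zeta$. Expand the $\zeta$-gradient by the product rule. Differentiating $\sigma_I$ contributes a nonnegative multiple of $\sigma_I'(\zeta_a-\zeta_b)(\zeta_a-\zeta_b)\geq0$.

Differentiating the factors $\phi(\zeta_a-2)$ contributes at least $-6\Lambda A$ in total. This contribution is nonzero only if $\zeta_a<3$ and $\zeta_a-\zeta_b>5$ for some interval. Then $\zeta_b<-2$, so $\|\nabla_\zeta W\|_1\geq7\Lambda$.

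Every remaining term is a nonpositive derivative in a coordinate with $\zeta_i\leq9$. Let $s$ be the sum of their absolute values, including those from $W$. The terms outside $W$ contribute at least $A-9\geq A/7$ times their absolute values. By convexity, $W$ contributes at least $W+A\|\nabla_\zeta W\|_1$. Adding these estimates gives the inequality in~(ii).

\step3{steep points}
If some $\zeta_i\leq-2$, then $s\geq7\Lambda$. Assume now that all $\zeta_i>-2$, that $\Gamma_1=1$, and that $\zeta_n\leq8$. Let $i_0\leq n$ be the largest index with $\Gamma_{i_0-1}\geq1/2$. Either $i_0=n$ or $\Gamma_{i_0}<1/2$; in both cases $\zeta_{i_0}\leq8$.

Start with $i=i_0$. While $i$ has an owner $[a,b]$ with $\zeta_a<8$, replace $i$ by $a$. The successive owners grow, so the process stops. It stops at an index with $\zeta_i\leq8$ and $\Gamma_{i-1}\geq1/2$. If $i$ is free, then $s\geq\psi'(\zeta_i)/2$. Otherwise its owner has $\zeta_a\geq8$ and $i_0\leq b<n$. Hence $\Gamma_b<1/2$, $\zeta_b<2$, and
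\[
\phi(\zeta_a-2)=\sigma_I(\zeta_a-\zeta_b)=\phi(\zeta_a-6)=1.
\]
So $s\geq\psi'(\zeta_i)/4\geq1/288$ by~\eqref{eq:psi}.

At a point that is not steep, all $\zeta_i>-2$, and either all $\zeta_i<2$ or $\zeta_n>8$. In both cases every $V_I$ vanishes nearby, so $\|\nabla f\|\leq s$. In the second case all $\Gamma_i=1$, and~\eqref{eq:psi} gives $f-W\leq6s$.

\step4{supports}
Dependence on $\zeta_i$ through $W$, a $\Gamma$, or a $\phi$ requires $|\zeta_i|>1$. Dependence through $\psi$ requires $\Gamma_{i-1}>0$. Dependence through $\sigma_I$ requires $\zeta_a>2$, and $a\geq\Lambda+1$. This proves~(iii).

In the setting of~(iv), the same list shows that a coordinate $l>t$ can enter only as the right endpoint of an interval with $a<t<b$. This is excluded by $\sigma_I'(\zeta_a)=0$. Now fix an interval with $b>t$. If $a\geq t$, then $V_I$ vanishes near $x$. If $a<t$ and $\zeta_a\notin(5,6)$, the value and derivative of $\sigma_I$ are the same for all staircases. If $a<t$ and $\zeta_a\in(5,6)$, then $V_I=3\sigma_I(\zeta_a-\zeta_b)$ near $x$, and its gradient at $x$ is zero.
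\end{proof}

\subsection{Storing the query history in the iterate}\label{sec:tag}

For each \emph{label} $P\in\{0,1\}^B$, let $f_P$ be a block function with its own staircases. Let $f_\circ$ be one more block function, fixed in advance. Choose unit vectors $c_P\in\R^r$, with $r\leq C(B+1)$ and $|\ip{c_P}{c_{P'}}|\leq1/2$ for $P\neq P'$. Normalized random sign vectors have this property with positive probability.

We add a \emph{tag} variable $\Theta\in\R^{r\times(n-1)}$. Put $\epsilon_i=\min\{1,2^{i-1-\Lambda}\}$, so that $\epsilon_1=2^{-\Lambda}$ and $\epsilon_i=1$ for $i>\Lambda$. For $\theta\in\R^{n-1}$ define $\Delta(\theta)\in\R^n$ by $\Delta_1=\Delta_n=0$ and
\[
\Delta_i(\theta)=\epsilon_i\,\phi(8\|\theta\|/\epsilon_i-1)\,\theta_i\qquad(1<i<n).
\]
With $\hat x=x+\Delta(\theta)$ and $\beta=\phi(8\|\theta\|-1)$, put
\begin{align*}
h_P(x,\theta)&=(1-\beta)f_\circ(\hat x)+\beta f_P(\hat x),\\
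\kappa_P(\Theta)&=\phi\bigl(8\|\Theta^\top c_P\|^2/\|\Theta\|^2-6\bigr),\qquad\kappa_P(0)=0,\\
H(x,\Theta)&=f_\circ(x)+\sum_P\kappa_P(\Theta)\bigl[h_P(x,\Theta^\top c_P)-f_\circ(x)\bigr].
\end{align*}
At most one $\kappa_P$ is nonzero, since $\|\Theta^\top c_P\|^2+\|\Theta^\top c_{P'}\|^2\leq\frac32\|\Theta\|^2$. Thus $H$ is a convex combination of $f_\circ(x)$, $f_\circ(\hat x)$ and $f_P(\hat x)$. Write $\overline W$ and $\bar s$ for the same combination of the corresponding values of $W$ and $s$. The points $x$ and $\hat x$ share coordinates $1$ and $n$.

Call $(x,\Theta)$ \emph{aligned with $P$} if $x_n=0$ and $\Theta=c_P\theta^\top$, where $\theta_i=\epsilon_ix_i$ for all $i<n$.

\begin{lemma}[Tagged block]\label{lem:tag}
Suppose $A\geq C\Lambda$ for a sufficiently large $C$.
\begin{enumerate}[(i)]
\item $H$ is $C\Lambda$-Lipschitz and $C\Lambda$-smooth.
\item $\ip{\nabla H(x,\Theta)}{(x-u,\Theta)}\geq\overline W+A\bar s/8$.
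\item At a point aligned with $P$, put $g=\nabla f_P(\hat x)$. Then
\[
\nabla_xH=g,\qquad\nabla_\Theta H=c_P\,(0,\epsilon_2g_2,\dots,\epsilon_{n-1}g_{n-1}).
\]
\end{enumerate}
\end{lemma}

Part~(iii) is the amplification mechanism. The exact gradient preserves alignment in every tag column except the first. The oracle has to supply only that column, whose scale is $2^{-\Lambda}$.

\begin{proof}
Part~(i) and the bound $\|\Delta'(\theta)\theta-\Delta(\theta)\|\leq C$ are proved in Appendix~\ref{app:tag}.

\step1{the radial derivative}
Each $\kappa_P$ is homogeneous of degree zero, so it does not contribute to~(ii). For a block function $f$, the derivative of $f(x+\Delta(\theta))$ in the direction $(x-u,\theta)$ is
\[
\ip{\nabla f(\hat x)}{\hat x-u}+\ip{\nabla f(\hat x)}{\Delta'(\theta)\theta-\Delta(\theta)}.
\]
Differentiating $\beta$ adds a term of absolute value at most $4|f_P-f_\circ|(\hat x)$. Parts (i) and (ii) of Lemma~\ref{lem:block} give, at steep and non-steep points alike,
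\[
\|\nabla f\|\leq C\Lambda s,\qquad|f_P-f_\circ|\leq C\Lambda\min\{s_P,s_\circ\}.
\]
The left side of~(ii) is therefore at least $\overline W+(A/7-C\Lambda)\bar s$.

\step2{aligned points}
If $\Theta=0$, then $x=0$ and all gradients vanish. Otherwise $\kappa_P=1$ nearby. Alignment gives $|x_l|\leq|\hat x_l|\leq2|x_l|$ for all $l$.

If $\|\theta\|>1/4$, then $\beta=1$ nearby. If not, then $|\hat x_l|\leq1/2$ for $l>\Lambda$, so $f_P=f_\circ$ near $\hat x$. In both cases $H=f_P(x+\Delta(\Theta^\top c_P))$ near the given point.

Suppose $g_i\neq0$. Lemma~\ref{lem:block}(iii) gives $l<n$ with $|\hat x_l|>1$ and $\epsilon_l\geq\epsilon_i/2$. Hence $\|\theta\|\geq\epsilon_l|x_l|>\epsilon_i/4$. For $1<i<n$ this means $\Delta_i=\epsilon_i\theta_i$ nearby, and the chain rule proves~(iii).
\end{proof}

\subsection{The objective and its oracle}\label{sec:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
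Put
\[
B'=\min\{B,T\},\quad M=B'+\lceil1/\gamma\rceil,\quad q=\lceil(T+1)/M\rceil,\quad J=4M,\quad A=C_1\Lambda\gamma J,
\]
where $C_1$ is a sufficiently large absolute constant. Then $\gamma J\geq1$, $M\leq2T$, $q\leq4T/M$ and $2q\leq2^\Lambda$.

\step1{a chain of blocks}
Take $J$ tagged blocks $H_j(x_j,\Theta_j)$ and identify $x_{j,n}$ with $x_{j+1,1}$. Both coordinates have weight one. Denote the resulting Euclidean space by $\mathcal X$ and its dimension by $D$. Define
\[
G=1-\psi(x_{1,1})+\sum_{j=1}^JH_j(x_j,\Theta_j).
\]
Let $u^\star$ have all $x_j=u$ and $\Theta_j=0$, and put $R_0=\|u^\star\|$. For any staircases, $G$ is nonnegative and $C\Lambda$-smooth, $G(u^\star)=0$, and
\[
A^2J\leq R_0^2\leq10A^2J\Lambda q.
\]
The Lipschitz constant of $G$ is at most $C\Lambda\sqrt J\leq R_0$.

We check that $\mathcal DG:=\ip{\nabla G(X)}{X-u^\star}\geq\gamma G(X)$ for $X\in\mathcal X$. Each summand of $G$ contributes a nonnegative amount to $\mathcal DG$. Consider the list $x_{1,1},x_{1,n},x_{2,n},\dots,x_{J,n}$.

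Suppose some entry is at most $8$, and take the first one. If it is $x_{j,n}$, then $x_{j,1}>8$. All arguments in $H_j$ are then steep, so $\bar s_j\geq1/288$. If it is $x_{1,1}$, then either $x_{1,1}\leq-2$ and $\bar s_1\geq1/288$, or the first summand of $G$ contributes at least $(A-8)/72$. Lemma~\ref{lem:tag}(ii) gives in each case
\[
\mathcal DG\geq cA+\sum_j\overline W_j\geq\gamma\Bigl(5\Lambda J+\sum_j\overline W_j\Bigr)\geq\gamma G.
\]
Suppose instead that all entries exceed $8$. Lemma~\ref{lem:block} gives $H_j-\overline W_j\leq C\Lambda\bar s_j$ for each $j$. Together with~\eqref{eq:psi} for the first summand, this yields $\mathcal DG\geq G$.

\step2{embedding}
Lemma~\ref{lem:cut} provides a map $\Pi$ with $\|\Pi\|\leq40R_0$ and $\|\Pi'\|\leq1$, and a function $\Omega\geq0$, both depending only on $R_0$ and $d$. For every linear isometry $U:\mathcal X\to\R^d$,
\[
F_U(y)=G(U^\top\Pi(y))+\Omega(y)
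\]
belongs to $\mathscr F_d(L_0,R_0,\gamma)$ and has minimum zero. Here $L_0=C\Lambda$. We enlarge $C$ so that $L_0$ bounds the smoothness constant of $G$ and its partial derivatives in the variables $x_{j,1}$. The numbers $L_0,R_0$ do not depend on $U$ or on the staircases. By rescaling queries and answers, we may assume that the method runs with $(L,R)=(L_0,R_0)$ and the same ratio $\eta/(LR)$.

\step3{phases}
We treat the output as query $T+1$ and define the answers for all seeds together. Each sequence of queries determines the set of seeds that produce it. Among the possible next queries, call \emph{heavy} the one made by the most seeds in this set. Break ties by the smallest seed. Any other next query is \emph{light}, and it reduces the set to at most half its size. Hence each seed makes at most $B'$ light queries after the first query.

Phase $1$ begins with the first query. A new phase begins at each later light query, and also whenever the current phase already contains $q$ queries. Each seed has at most $1+B'+T/q\leq2M$ phases.

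Group the seeds that reach phase $j$ by their queries up to and including the first query of that phase. Label each group by its smallest seed $P$. Seeds of a group make only heavy queries for the rest of the phase. So in phase $j$ the group follows a single sequence of at most $q<n$ queries, which individual seeds may leave early.

\step4{answers and staircases}
Let $E_{j,P,t}\subset\mathcal X$ be the following subspace. Blocks after $j$ are zero. Block $j$ is aligned with $P$ and has $x_{j,l}=0$ for $l\geq t$. All other variables are unrestricted. The space $E_{j,P,1}$ does not depend on $P$, and it contains every $E_{j',P',t}$ with $j'<j$.

Fix $U$. We proceed by induction on $j$, and within each group on $t$. Let $y$ be the $t$th query of group $P$ in phase $j$, and let $\bar X$ be the orthogonal projection of $U^\top\Pi(y)$ onto $E_{j,P,t}$. Block $j$ of $\bar X$ determines $\hat x=x+\Delta(\theta)$, which is supported on coordinates $1,\dots,t-1$.

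Consider the function $f_P$ of block $j$ and an interval $I=[a,b]$. Choose $\sigma_I$ so that its derivative vanishes at the values $\hat x_a/\sqrt{\nu_a}$ from this group's queries with $a<t<b$. There are fewer than $\nu_a$ such values. The choice is made after query $b-1$, or when the group's sequence ends. Labels not used in phase $j$ receive the staircases of $f_\circ$.

By Lemmas~\ref{lem:block}(iv) and~\ref{lem:tag}(iii), the vector $\nabla G(\bar X)$ depends only on staircases already chosen. Indeed, the earlier blocks are complete, and the later blocks are constant near $\bar X$. The definition is therefore not circular.

Obtain $g$ from $\nabla G(\bar X)$ by adding $\epsilon_1\,\partial_{x_{j,1}}G(\bar X)\,c_P$ to the first column of its $\Theta_j$ component. The same lemmas show that $g\in E_{j,P,t+1}$. The oracle answers
\[
\hg(y)=\Pi'(y)^\top Ug+\nabla\Omega(y).
\]
Seeds with equal query sequences receive equal answers, so this rule depends only on the queries. On sequences that never occur, let the oracle return the exact gradient. We have
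\begin{equation}\label{eq:error}
\|\hg(y)-\nabla F_U(y)\|\leq L_0\bigl(\epsilon_1+\|U^\top\Pi(y)-\bar X\|\bigr).
\end{equation}

\step5{choice of the isometry}
Draw $U$ from the uniform distribution on isometries. The groups of phase $j$, their first queries, and the staircases of earlier blocks use $U$ only on $E_{j,P,1}$. Computing the $t$th answer to group $P$ uses $U$ only on $E_{j,P,t+1}$. By induction, the $t$th query $y$ is a Borel function of the restriction of $U$ to $E_{j,P,t}$. Set $y=0$ if this query does not exist.

Conditionally on that restriction, $Ue$ is uniform on the unit sphere of a subspace of dimension at least $d-D$, for each unit vector $e\perp E_{j,P,t}$. Put $\xi=2^{-\Lambda}/R_0$. Concentration on the sphere, applied to an orthonormal basis of $E_{j,P,t}^\perp$, gives
\[
\Pr\bigl(\|U^\top\Pi(y)-\bar X\|>\xi\bigr)\leq2D\exp\Bigl(-\frac{(d-D)\xi^2}{2D(40R_0)^2}\Bigr).
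\]
There are at most $J2^Bq$ triples $(j,P,t)$. The numbers $D$, $R_0$ and $1/\xi$ are bounded by a fixed polynomial in $(B+2)TLR/\eta$. Under the assumption on $d$, a union bound provides one $U$ for which all these distances are at most $\xi$. Fix it. By~\eqref{eq:error}, every error is at most $2^{1-\Lambda}L_0\leq\eta$.

\step6{the gap}
Every seed ends in a phase $j\leq2M=J/2$. At its final point $\bar X$, the last $J/2$ blocks are zero, and each contributes $\Lambda+1$ to $G$. Since $G$ is $R_0$-Lipschitz and $\Omega\geq0$,
\[
F_U(y_{T+1})\geq\frac J2(\Lambda+1)-R_0\xi\geq\frac{J\Lambda}2.
\]
Finally $L_0R_0^2\leq C\Lambda^4\gamma^2J^3q$, $J^2q\leq64MT$, and $\gamma M\leq2(1+\gamma B')$. Therefore
\[
\frac{F_U(y_{T+1})}{L_0R_0^2}\geq\frac c{\Lambda^3\gamma^2J^2q}\geq\frac c{\Lambda^3\gamma T(1+\gamma B')}.
\]
This ratio is invariant under the rescaling in Step~2, which proves the theorem.
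\end{proof}

\section{Conclusion}

For gradient-only methods in high dimension, with small errors that may depend on past queries, the seed length determines how much quasar-convex acceleration is possible. Up to logarithms, a method gains a factor $1+\gamma\min\{B,T\}$ over gradient descent, and no more. The Poisson clock is one of several ways to spend this randomness, but the amount cannot be reduced substantially. Convex objectives need none of it.

We leave open whether the same tradeoff holds for exact gradients. Our oracle uses its error to start a tag that depends on the query history. With exact gradients, a method might use its coins to find a point that is the same for most seeds. Excluding this appears to be related to lower bounds for pseudodeterministic search \citep{goldwasser2021}. The exact logarithmic factors and the low-dimensional case also remain open.

\appendix
\section{Technical estimates}

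\subsection{Smoothness of the tagged block}\label{app:tag}

\begin{proof}[Proof of Lemma~\ref{lem:tag}(i)]
Second-derivative bounds below hold almost everywhere. They suffice because all the gradients are locally Lipschitz.

\step1{the shift}
Group the coordinates of $\Delta$ by the value of $\epsilon_i$:
\[
\Delta(\theta)=\sum_\epsilon\epsilon\,\phi(8\|\theta\|/\epsilon-1)\,Q_\epsilon\theta,
\]
where $\epsilon$ runs over distinct powers of two not exceeding $1$, and $Q_\epsilon$ selects the corresponding coordinates. A summand vanishes unless $\epsilon<8\|\theta\|$, and its first derivative is at most $C\epsilon$. It is locally linear unless $4\|\theta\|\leq\epsilon\leq8\|\theta\|$, which holds for at most two values of $\epsilon$. For those values its second derivative is at most $C$. With $\mu=\min\{1,\|\theta\|\}$, we obtain
\[
\|\Delta\|\leq C\mu\|\theta\|,\qquad\|\Delta'\|\leq C\mu,\qquad\|\Delta''\|\leq C,\qquad\|\Delta'(\theta)\theta-\Delta(\theta)\|\leq C.
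\]

\step2{the cutoffs}
Write
\[
Y:=h_P(x,\theta)-f_\circ(x)=[f_\circ(\hat x)-f_\circ(x)]+\beta\,(f_P-f_\circ)(\hat x).
\]
The last term vanishes for $\|\theta\|\leq1/8$, and $|f_P-f_\circ|\leq4\Lambda$. Lemma~\ref{lem:block}(i) and Step~1 give
\[
|Y|\leq C\Lambda\mu\|\theta\|,\qquad\|\nabla Y\|\leq C\Lambda\mu,\qquad\|\nabla^2Y\|\leq C\Lambda.
\]
Also $Y=0$ for $\|\theta\|\leq\epsilon_1/8$, so $H=f_\circ(x)$ near $\Theta=0$. Elsewhere $\|\nabla\kappa_P\|\leq C/\|\Theta\|$ and $\|\nabla^2\kappa_P\|\leq C/\|\Theta\|^2$. Since $\theta=\Theta^\top c_P$ has norm at most $\|\Theta\|$, the gradient and Hessian of $\kappa_PY$ are at most $C\Lambda$. The sets $\{\kappa_P\neq0\}$ are disjoint, so the same bounds hold for $H$.
\end{proof}

\subsection{Reduction to bounded queries}

Put $\rho=20R_0$. Fix a smooth radial map $\Pi:\R^d\to\R^d$ that is the identity on the ball of radius $\rho$ and satisfies $\|\Pi\|\leq2\rho$, $\|\Pi'\|\leq1$ and $\|\Pi''\|\leq C/\rho$. Let $\Omega(y)=\frac12(\|y\|-\rho/2)_+^2$.

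\begin{lemma}[Radial cutoff]\label{lem:cut}
Let $G\geq0$ be $R_0$-Lipschitz and $L_1$-smooth. Suppose it satisfies~\eqref{eq:quasar} at a point $u^\star$ with $G(u^\star)=0$ and $\|u^\star\|=R_0$. For every linear isometry $U$ into $\R^d$, the function $G(U^\top\Pi(y))+\Omega(y)$ belongs to $\mathscr F_d(L_1+C,R_0,\gamma)$ and has minimum zero at $y^\star=Uu^\star$.
\end{lemma}

\begin{proof}
The smoothness bound follows from the chain rule, and the claim about the minimum is immediate. For $\|y\|\leq\rho$, the first summand satisfies~\eqref{eq:quasar}. So does $\Omega$, which is convex and vanishes at $y^\star$.

Let $r=\|y\|>\rho$. The first summand is $R_0$-Lipschitz and vanishes at $y^\star$. Its value and its derivative in the direction $y-y^\star$ are therefore at most $2R_0r$ in absolute value. On the other hand,
\[
\ip{\nabla\Omega(y)}{y-y^\star}-\Omega(y)\geq(r-\rho/2)(r/2+\rho/4-R_0)\geq r^2/4\geq4R_0r.
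\]
Hence~\eqref{eq:quasar} holds there as well.
\end{proof}

\end{document}
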